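\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Hegselmann-Krause Dynamics with General Memory Kernels: Convergence on the Line and a Frequency Criterion in the Presence of Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which kinds of memory allow a bounded confidence society to settle down? Jiang, Su, Ren and Yu introduced a Hegselmann-Krause model in which all agents weight their past opinions by one fractional-order kernel. We give every agent its own memory kernel, which may be any probability sequence with positive weight on the current opinion. For scalar opinions and a common confidence threshold, we prove that the neighbor graph stops changing and all opinions converge. No monotonicity, moment or regularity condition on the kernels is needed. The proof rests on a renewal theorem for random walks with a barrier. We then add media and symmetric weighted networks, and show that the deciding quantity is the cosine transform $B$ of the tail of the kernel. If $B>0$ for every agent, as holds for all nonincreasing kernels, opinions converge in every dimension, with finitely many threshold values excluded when media are present in dimension at least two. If $B$ takes a negative value, some planar network of agents with that kernel oscillates forever, and the oscillation survives small changes of thresholds and initial opinions. The borderline case in which $B$ is nonnegative and has a zero is left open.
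\end{abstract}

\textbf{Keywords}: Memory, Hegselmann-Krause Model, Media, Renewal Theorem, Opinion Dynamics

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly averages the opinions that lie within a confidence threshold of its own. The first question about any model of this kind is whether opinions converge. For agents without memory, the standard answer relies on reciprocity: averaging with mutual influence converges \cite{Lorenz,Moreau}, also under bounded delays \cite{BHOT,PC}. Chazelle and Wang \cite{CW} proved that the HK model still converges after the addition of closed-minded agents, which can represent media. When agents have different thresholds, reciprocity is lost, and Etesami and Touri \cite{ET} have recently shown that convergence can then fail.

Much less is known when agents remember their whole past. Fractional-order HK models were studied in \cite{MW}. Jiang, Su, Ren and Yu \cite{JSRY} proposed a version in which the weights sum to one at every step, because the weight that a finite past cannot yet absorb is given to the current opinion. Their convergence theorem concerns scalar opinions and one fractional order shared by all agents. It is derived from preservation of the order of opinions, which fails once agents have different memories (Example \ref{ex:order}). Pignotti and Wang \cite{PW} obtained exponential consensus for continuous-time systems with infinite memory, assuming exponentially decaying kernels and all-to-all coupling.

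The authors of \cite{JSRY} note the absence of a general theory of memory in opinion dynamics, and they ask how memory interacts with media, networks and multi-dimensional opinions. Their normalization makes sense for any weighting of the past. It therefore raises a precise question: \emph{for which memories do opinions converge?} Two difficulties arise. If the mean age of a recalled opinion is infinite, as it is for every fractional kernel, the missing past is not a summable perturbation, and convergence is unclear even for one isolated agent. Indeed, a sequence in which each term is an average of earlier terms need not converge \cite{CD}; see also \cite{LM}. Moreover, recall need not decrease with age, for instance when it is prompted by a recurring event, and such a memory can feed energy into the system.

This paper addresses the question for agents with individual memory kernels, each giving positive weight to the current opinion. We first prove two results that need no other assumption on the kernels:
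\begin{itemize}
\item If the neighbor graph is eventually constant, all opinions converge (Theorem \ref{thm:fixed}).
\item In the scalar HK model without media, the neighbor graph is eventually constant, so opinions always converge (Theorem \ref{thm:line}).
\end{itemize}
With media, the shape of the memory matters. Let $b_m$ be the weight of the opinions that are at least $m$ steps old, and put $B(\theta)=\sum_{m\ge0}b_m\cos m\theta$. For networks with symmetric weights and thresholds we prove:
\begin{itemize}
\item If $B>0$ on $(0,\pi]$ for every agent, opinions converge in every dimension. When media are present and the dimension is at least two, finitely many threshold values are excluded (Theorem \ref{thm:pos}). All nonincreasing kernels qualify, and hence so do all mixed populations of fractional orders.
\item If a kernel has $B(\theta)<0$ at a single frequency, there is a planar network with media in which all agents use that kernel and some of them oscillate forever (Theorem \ref{thm:neg}).
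\end{itemize}
Thus, apart from the borderline case, the sign of $B$ determines which memories guarantee convergence on all such networks with generic thresholds.

Several of our tools are classical. The Markov chain behind Theorem \ref{thm:fixed} is a multi-type variant of the random walk with a barrier \cite{IM}, whose continuous fractional analogue is the censored subordinator of \cite{DTX}. The theorem plays for this chain the role of the Erd\H{o}s-Feller-Pollard theorem \cite{EFP}, and its first step adapts the translation argument of Choquet and Deny \cite{ChD}. Theorem \ref{thm:pos} combines the truncated quadratic energy of \cite{RMF} with the frequency method for Volterra equations \cite{NS}; its last step is in the spirit of \cite{CW}. The main new ingredients are a flux estimate at record scales of the kernel, a cluster-counting argument that needs no energy, and the construction in Theorem \ref{thm:neg}.

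Section 2 sets up the model. Section 3 states and proves the four theorems. Section 4 gives two exactly computed examples, and Section 5 lists what remains open.

\section{Model}

\subsection{Hegselmann-Krause model with media}

Let $\V=\{1,\dots,n\}$ be the set of agents, with opinions $x_i(k)\in\mathbb{R}^d$. Let $\mathcal{M}$ be a finite, possibly empty, set of \emph{media}, whose opinions $x_j(k)=x_j$ never change. Each unordered pair $\{i,j\}$ with $i\in\V$, $j\in\V\cup\mathcal{M}$ and $j\neq i$ has a weight $w_{ij}\ge0$ and a threshold $\epsilon_{ij}>0$. A pair of positive weight is a \emph{link}. It is \emph{active} at time $k$ if its Euclidean length $|x_i(k)-x_j(k)|$ is at most $\epsilon_{ij}$. The active links form the \emph{neighbor graph} $G(k)$, and $N_i(k)$ is the set of neighbors of $i$ in $G(k)$. The classical setting of \cite{HK} is $d=1$, $\mathcal{M}=\emptyset$, $w_{ij}=1$ and $\epsilon_{ij}=\epsilon$.

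A \emph{component} of a set of links means a connected component of the graph that it induces on $\V$. A component is \emph{anchored} if one of its agents is joined to a medium, and \emph{free} otherwise.

\subsection{Memory kernels}

\begin{defn}
A \emph{memory kernel} is a sequence $(a_m)_{m\ge1}$ with $a_m\ge0$, $\sum_m a_m=1$ and $a_1>0$. Its \emph{tail} and its \emph{frequency function} are
\begin{equation}
b_m=\sum_{l>m}a_l\quad(m\ge0),\qquad B(\theta)=\sum_{m=0}^\infty b_m\cos m\theta\quad(0<\theta\le\pi).
\end{equation}
\end{defn}

Since $b_m$ decreases from $b_0=1$ to $0$, the series converges locally uniformly and its partial sums are uniformly $O(1/\theta)$. In particular $B$ is continuous. The fractional kernel of order $\alpha\in(0,1)$ is the decreasing sequence $a_m=|\binom{\alpha}{m}|$.

\begin{prop}\label{prop:mono}
If $(a_m)$ is nonincreasing, then $B\ge1/2$.
\end{prop}
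\begin{proof}
Exchanging the two summations gives
\begin{equation}\label{eq:B}
B(\theta)=\frac12+\frac{1}{2\sin(\theta/2)}\sum_{m\ge1}a_m\sin\big((m-\tfrac12)\theta\big).
\end{equation}
The sums $\sum_{m\le M}\sin((m-\frac12)\theta)=\sin^2(M\theta/2)/\sin(\theta/2)$ are nonnegative, so the claim follows by Abel summation.
\end{proof}

\subsection{Bounded confidence model with general memory}

Agent $i$ has a memory kernel $(a^i_m)$ with tail $(b^i_m)$ and frequency function $B_i$. Its \emph{recalled opinion} at time $k$ is
\begin{equation}\label{eq:recall}
r_i(k)=\sum_{m=1}^{k+1}a^i_m\,x_i(k+1-m)+b^i_{k+1}\,x_i(k),
\end{equation}
and it updates by
\begin{equation}\label{model}
x_i(k+1)=\frac{r_i(k)+\sum_{j\in N_i(k)}w_{ij}x_j(k)}{1+\sum_{j\in N_i(k)}w_{ij}},\qquad k\ge k_0 .
\end{equation}
The initial segment $x(0),\dots,x(k_0)$ is arbitrary. In the classical setting with $k_0=0$, the kernel $a_1=1$ gives the HK model, and a common fractional kernel gives exactly the model of \cite{JSRY}. Every update is a convex combination, so all trajectories are bounded.

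Some condition like $a_1>0$ is needed to exclude trivial periodicity. If $a_2=1$, an isolated agent with $x(0)\ne x(1)$ alternates between these two values.

\section{Dynamical properties of the model}

\subsection{Convergence on a Fixed Graph}

\begin{thm}[Fixed Graph]\label{thm:fixed}
Let the agents have arbitrary memory kernels. If $G(k)$ is constant for all large $k$, then every opinion in (\ref{model}) converges, and agents in the same free component have the same limit.
\end{thm}

To treat a free component $C$ of the final graph, we follow the averaging backwards in time. Let $D_i=1+\sum_{j\in N_i}w_{ij}$. Consider the Markov chain on $C\times\{0,1,2,\dots\}$, whose second coordinate we call the \emph{level}. From $(i,s)$ with $s\ge1$ it moves
\begin{itemize}
\item to $(j,s-1)$ with probability $w_{ij}/D_i$, for each $j\in N_i$;
\item to $(i,s-m)$ with probability $a^i_m/D_i$, for $1\le m\le s$ (a \emph{jump of size $m$});
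\item to $(i,s-1)$ with the remaining probability $b^i_s/D_i$.
\end{itemize}
The chain is killed after reaching level $0$. Let $P$ be its transition matrix and $\Gamma=\sum_{l\ge0}P^l$. Then $\Gamma(z,z')$ is the probability of visiting $z'$ from $z$. The following renewal theorem is the key step.

\begin{lem}\label{lem:renewal}
As the level of $z$ tends to infinity, $\Gamma(z,\cdot)$ converges pointwise to a single limit.
\end{lem}

\begin{proof}
We regard nonnegative functions $h$ on the state space as row vectors, so that
\begin{equation}\label{eq:adj}
(hP)(i,s)=\sum_{j\in N_i}\frac{w_{ij}}{D_j}h(j,s+1)+\frac1{D_i}\Big[\sum_{m\ge1}a^i_mh(i,s+m)+b^i_{s+1}h(i,s+1)\Big].
\end{equation}
Put $\|h\|=\sum_ih(i,0)$. For $L\ge1$ define the \emph{flux} $F_L(h)=\sum h(z)P(z,z')$, where $z$ ranges over levels $\ge L$ and $z'$ over levels $<L$. Whenever $hP$ is finite,
\begin{equation}\label{eq:flux}
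\sum_{i}\sum_{s<L}(h-hP)(i,s)=\|h\|-F_L(h).
\end{equation}
Every path visits level $0$ exactly once, so for $\sigma\ge0$,
\begin{equation}\label{eq:mass}
\|\sigma\Gamma\|=\sum_z\sigma(z).
\end{equation}

Let $\mathcal{K}=\{g\ge0: gP=g,\ \|g\|=1\}$. If $h\ge0$ and $hP=h$, then $\sum_ih(i,L)\le F_L(h)=\|h\|$ for all $L$. Hence elements of $\mathcal{K}$ are bounded by $1$. By dominated convergence in (\ref{eq:adj}), the convex set $\mathcal{K}$ is compact for pointwise convergence. Since $\Gamma=I+\Gamma P$, it also contains every limit point of $\Gamma(z,\cdot)$. By the Krein-Milman theorem, it suffices to show that $\mathcal{K}$ has only one extreme point. We shall use the following property of an extreme point $g$: if $hP=h$ and $0\le h\le\kappa g$ for a constant $\kappa>0$, then $h=\|h\|g$. This follows from the decomposition $g=h/\kappa+(g-h/\kappa)$.

\medskip\noindent\emph{Step 1: an extreme point $g$ is nonincreasing in the level.}
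Let $g^+(i,s)=g(i,s+1)$. By (\ref{eq:adj}), $g^+\le\kappa g$ with $\kappa=\max_iD_i/a^i_1$, and
\[
g^+P=g^++\sigma,\qquad \sigma(i,s)=\frac{a^i_{s+2}}{D_i}\,g(i,s+2)\ge0 .
\]
Thus $g^+P^l$ increases to $h=g^++\sigma\Gamma$, and $hP=h$, $h\le\kappa g$. By (\ref{eq:mass}),
\[
\|h\|=\sum_ig(i,1)+\sum_i\sum_{m\ge2}\frac{a^i_m}{D_i}\,g(i,m)=F_1(g)=1 .
\]
Therefore $g=h\ge g^+$.

\medskip\noindent\emph{Step 2: a lower bound at record scales.}
Put $p_m=\sum_{i\in C}a^i_m/D_i$ and $\mu(t)=\sum_{m\le t}mp_m$. The ratio $\mu(t)/t$ is positive and tends to $0$. So there are infinitely many integers $t\ge n$ with
\begin{equation}\label{eq:record}
\mu(u)/u\le\mu(t)/t\qquad\text{for all }u\ge t .
\end{equation}
We claim that there is $c>0$ such that, for every such $t$ and every extreme point $g$,
\begin{equation}\label{eq:lower}
g(i,s)\ge c/\mu(t)\qquad(i\in C,\ s\le2t).
\end{equation}
Let $L=3t$ and $\gamma=\max_ig(i,L)$. By Step 1, $g\le\gamma$ on all levels $\ge L$. The flow that arrives at level $s$ by jumps larger than $2L$ is
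\[
\varphi(s)=\sum_i\sum_{m>2L}\frac{a^i_m}{D_i}\,g(i,s+m).
\]
Moves other than jumps contribute at most $n\gamma$ to $F_L(g)$. A jump of size $m$ contributes from at most $m$ starting levels, so the jumps of size at most $2L$ contribute at most $\gamma\mu(2L)\le6\gamma\mu(t)$. Hence
\begin{equation}\label{eq:split}
1=F_L(g)\le n\gamma+6\gamma\mu(t)+\sum_{s<L}\varphi(s).
\end{equation}

We next show that the large jumps cannot concentrate below $L$. Let $\delta_i(s)=g(i,s)-g(i,s+1)\ge0$. For $u>2L$, (\ref{eq:record}) gives
\[
\sum_{u-L<m\le u}p_m\le\sum_{u/2<m\le u}p_m\le\frac{2\mu(u)}{u}\le\frac{2\mu(t)}{t}.
\]
Writing $g(i,s+m)-g(i,s+m+L)=\sum_{u=m}^{m+L-1}\delta_i(s+u)$, we obtain
\[
\varphi(s)-\varphi(s+L)\le\sum_i\sum_{u>2L}\delta_i(s+u)\sum_{u-L<m\le u}p_m\le\frac{2n\gamma\mu(t)}{t}.
\]
Also $\sum_{s<2L}\varphi(s)\le F_{2L}(g)=1$. Together these give $2\sum_{s<L}\varphi(s)\le1+6n\gamma\mu(t)$. Since $\mu(t)\ge p_1>0$, (\ref{eq:split}) yields
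\[
\tfrac12\le\gamma\mu(t)\,(n/p_1+6+3n).
\]
As $C$ is connected and all $a^i_1>0$, the chain passes from any $(j,L)$ to any $(i,L-n)$ in $n$ steps with probability at least some $c'>0$ independent of $L$. From $g=gP^n$ we get $g(i,L-n)\ge c'\gamma$. Since $L-n\ge2t$, Step 1 gives (\ref{eq:lower}).

\medskip\noindent\emph{Step 3: uniqueness.}
Let $g_1,g_2$ be extreme points and $f=\min(g_1,g_2)$. Then $\sigma=f-fP\ge0$, and $fP^l$ decreases to a function $h$ with $hP=h$ and $f=h+\sigma\Gamma$. By (\ref{eq:flux}) and (\ref{eq:mass}), $\|h\|=\lim_LF_L(f)$. For every $t$ as in Step 2, the jumps of size at most $t$ give
\[
F_t(f)\ge\sum_i\sum_{m\le t}\frac{a^i_m}{D_i}\sum_{s=t}^{t+m-1}f(i,s)\ge c .
\]
So $\|h\|\ge c>0$. Since $h\le g_1$ and $h\le g_2$, we conclude that $g_1=h/\|h\|=g_2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:fixed}:}
On a free component, view $x(i,s)=x_i(s)$ as a function of the state. By (\ref{model}), $\rho=x-Px$ has finite support, and iterating $x=\rho+Px$ gives $x=\Gamma\rho$. By Lemma \ref{lem:renewal}, $x_i(s)$ tends to a limit that does not depend on $i$.

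On an anchored component, the equations $\sum_{j\in N_i}w_{ij}(y_j-y_i)=0$, with $y_j=x_j$ for media, have a unique solution. Let $e_i=\limsup_k|x_i(k)-y_i|$, so that $e_j=0$ for media. We have $\limsup_k|r_i(k)-y_i|\le e_i$, and (\ref{model}) gives $\sum_{j\in N_i}w_{ij}(e_j-e_i)\ge0$. The maximum of $e$ therefore spreads from neighbor to neighbor until it reaches a medium, so it is zero.\hfill$\Box$

\subsection{Convergence on the Line}

\begin{thm}[Convergence for All Kernels]\label{thm:line}
Let $d=1$ and $\mathcal{M}=\emptyset$, and suppose that $w_{ij}>0$ and $\epsilon_{ij}=\epsilon$ for all pairs. Let the agents have arbitrary memory kernels. Then $G(k)$ is eventually a fixed union of disjoint complete graphs, and every opinion converges. Any two limits are equal or differ by at least $\epsilon$.
\end{thm}

Let $\Omega$ be the set of all pointwise limits $(X(k),H(k))_{k\in\mathbb{Z}}$ of the shifted sequences $(x(k_\nu+k),G(k_\nu+k))$ with $k_\nu\to\infty$. It is nonempty, compact and shift invariant. By dominated convergence its elements satisfy
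\begin{equation}\label{eq:stat}
X_i(k+1)=\frac{\sum_{m\ge1}a^i_mX_i(k+1-m)+\sum_{j}w_{ij}X_j(k)}{1+\sum_jw_{ij}},
\end{equation}
where $j$ runs over the neighbors of $i$ in $H(k)$. Pairs joined in $H(k)$ are at distance at most $\epsilon$, and all other pairs are at distance at least $\epsilon$.

We call $(X,H)$ a \emph{rest state} if $X$ is constant in time and every $H(k)$ joins exactly the agents with equal opinions. The groups of agents with equal opinions are its \emph{clusters}. Since $a^i_1>0$, (\ref{eq:stat}) has the following maximum principle.
\begin{itemize}
\item[(MP)] Suppose that a set of agents never has a neighbor outside itself, and that its opinions never exceed $M$. If one of its members has opinion $M$ at time $k$, then at every time $s<k$ this member and all its neighbors have opinion $M$.
\end{itemize}
Two lemmas are needed.

\begin{lem}\label{lem:rest}
Every nonempty closed shift-invariant set $\Omega'\subset\Omega$ contains a rest state.
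\end{lem}
\begin{proof}
Suppose that $U\subset\V$ is a union of groups such that, throughout $\Omega'$, each group has a constant common opinion and no outside neighbors. Initially $U=\emptyset$. If $U\neq\V$, let $M$ be the maximum of $X_i(0)$ over $\Omega'$ and $i\notin U$, attained by $(X,H)$. Let $T$ be the set of $j\notin U$ with $X_j(s)=M$ for some $s\le0$. By (MP), at all sufficiently negative times the agents of $T$ have opinion $M$ and no neighbor outside $T$. Replace $\Omega'$ by the set of limit points of the shifts of $(X,H)$ towards $-\infty$, and $U$ by $U\cup T$. After at most $n$ repetitions $U=\V$, and every remaining element is a rest state.
\end{proof}

\begin{lem}\label{lem:liouville}
If $(X,H)\in\Omega$ and $H(k)=H_*$ for all $k<0$, then $X(k)=X(0)$ for all $k\le0$, and $X(0)$ is constant on each component of $H_*$.
\end{lem}
\begin{proof}
For $k\le0$, the increments $X_i(k)-X_i(k-1)$ satisfy the same time-invariant linear equation as $X$. Suppose that their supremum $\beta$ is positive. A limit of shifts gives a bounded solution on $k\le0$ whose increments are at most $\beta$, with equality for some agent at time $0$. Since $a^i_1>0$, all earlier increments of that agent equal $\beta$, which contradicts boundedness. The same argument applies to $-X$. So $X$ is constant in time, and (\ref{eq:stat}) reduces to $\sum_jw_{ij}(X_j-X_i)=0$. This gives the last assertion.
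\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:line}:}
Choose a rest state in $\Omega$ with the smallest number of clusters, and let $H_*$ be its graph. By Theorem \ref{thm:fixed}, it suffices to show that $G(k)=H_*$ for all large $k$.

Suppose not. We have $G(k)=H_*$ on arbitrarily long and arbitrarily late intervals. Shifting to the first change after such intervals, we obtain $(X,H)\in\Omega$ with $H(k)=H_*$ for $k<0$ and $H(0)\ne H_*$. By Lemma \ref{lem:liouville}, up to time $0$ the components of $H_*$ are motionless clusters, at least $\epsilon$ apart. Hence $H(0)$ contains a link between two clusters at distance exactly $\epsilon$.

Divide the clusters into \emph{chains}, that is, maximal runs with consecutive gaps equal to $\epsilon$. The intervals spanned by different chains are more than $\epsilon$ apart. By induction on $k$, every agent stays in the interval of its chain, and different chains never interact.

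By Lemma \ref{lem:rest}, some rest state $Z\in\Omega$ is a limit of shifts of $(X,H)$ towards $+\infty$. A chain of $q$ clusters spans an interval of length $(q-1)\epsilon$, which has room for at most $q$ clusters of $Z$. By the minimal choice of $H_*$, equality holds for every chain.

Consider the chain that contains the additional link of $H(0)$, and let $\xi_1<\dots<\xi_q$ be the positions of its clusters at time $0$. At arbitrarily late times, $H(k)$ equals the graph of $Z$. At these times, $q$ agents of the chain are pairwise at least $\epsilon$ apart inside $[\xi_1,\xi_q]$. Therefore
\begin{equation}\label{eq:occ}
\text{each of }\xi_1,\dots,\xi_q\text{ is occupied exactly, at arbitrarily late times.}
\end{equation}
By (\ref{eq:occ}) and (MP), some agent is at $\xi_q$ at all times, and all its neighbors are at $\xi_q$. So no agent is ever in $(\xi_{q-1},\xi_q)$. Now take any agent at $\xi_q$ at any time. By (MP) it has always been there, so its recalled opinion is $\xi_q$. Its neighbors lie in $[\xi_{q-1},\xi_q]$, so its next opinion exceeds $\xi_{q-1}$. That opinion must then equal $\xi_q$, and the agent has no neighbor below $\xi_q$.

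Thus the top cluster never moves and never has an outside neighbor, and the other agents of the chain stay in $[\xi_1,\xi_{q-1}]$. The same argument now applies to them at $\xi_{q-1}$, and so on down to $\xi_2$. Hence no link ever joins two clusters of this chain. This contradicts the additional link of $H(0)$.\hfill$\Box$

\begin{rem}
If the initial segment lies in an interval of length $\epsilon$, the graph is complete at all times. Consensus then follows from Theorem \ref{thm:fixed}. So the consensus criterion of \cite{JSRY} also holds for arbitrary individual kernels.
\end{rem}

\subsection{Frequency Criterion}

We now allow media, arbitrary weights and thresholds, and any dimension. For a set $H$ of links, call $y$ an \emph{$H$-equilibrium} if $y_j=x_j$ for all media and
\begin{equation}\label{eq:equil}
\sum_{j:\{i,j\}\in H}w_{ij}(y_j-y_i)=0,\qquad i\in\V .
\end{equation}
Such a $y$ is unique on anchored components and constant on free ones. Each link of $H$ therefore has the same length in all $H$-equilibria. Let $\mathcal{E}$ be the set of these lengths, as $H$ ranges over all sets of links. This set is finite, and it depends only on the weights and the positions of the media.

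\begin{thm}[Sufficiency]\label{thm:pos}
Suppose that $B_i(\theta)>0$ for all $i\in\V$ and $\theta\in(0,\pi]$. Then $x(k+1)-x(k)\to0$. Moreover, $G(k)$ is eventually constant and all opinions converge in each of the following cases:
\begin{itemize}
\item[(a)] no link has its threshold in the finite set $\mathcal{E}$;
\item[(b)] there are no media;
\item[(c)] $d=1$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: energy.}
Let $v_i(k)=x_i(k+1)-x_i(k)$, which is zero for media. Let $\ell_{ij}(k)$ be the length of the link $\{i,j\}$, and put
\[
E(k)=\frac12\sum_{\{i,j\}}w_{ij}\min\{\ell_{ij}(k)^2,\epsilon_{ij}^2\}.
\]
The update (\ref{model}) can be written as
\begin{equation}\label{eq:force}
x_i(k+1)-r_i(k)=\sum_{j\in N_i(k)}w_{ij}\big(x_j(k)-x_i(k+1)\big).
\end{equation}
Take the inner product with $v_i(k)$, sum over $i$ and collect the terms of each link. For $k\ge k_0$ this gives
\begin{equation}\label{eq:energy}
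\begin{split}
\sum_i\ip{v_i(k)}{x_i(k+1)-r_i(k)}
&=-\frac12\sum_{\{i,j\}\in G(k)}w_{ij}\Big[\ell_{ij}(k+1)^2-\ell_{ij}(k)^2+|v_i(k)+v_j(k)|^2\Big]\\
&\le E(k)-E(k+1).
\end{split}
\end{equation}
Summation by parts in (\ref{eq:recall}) gives
\[
x_i(k+1)-r_i(k)=\sum_{s=0}^kb^i_{k-s}v_i(s)-b^i_{k+1}\big(x_i(k)-x_i(0)\big).
\]
With $e_i(k)=|x_i(k)-x_i(0)|^2$ we have $2\ip{v_i(k)}{x_i(k)-x_i(0)}\le e_i(k+1)-e_i(k)$. The partial sums of $\sum_kb^i_{k+1}(e_i(k+1)-e_i(k))$ are bounded, because $e_i$ is bounded and $b^i$ is monotone. Summing (\ref{eq:energy}) over $k$, we find
\begin{equation}\label{eq:Q}
\sup_K\sum_iQ_i(K)<\infty,\qquad Q_i(K)=\sum_{0\le s\le k<K}b^i_{k-s}\ip{v_i(s)}{v_i(k)} .
\end{equation}

\medskip\noindent\emph{Step 2: the increments tend to zero.}
Fix $i$ and let $T_K(\theta)=|\sum_{0\le k<K}v_i(k)e^{\mathrm{i}k\theta}|^2$. Termwise integration gives
\begin{equation}\label{eq:parseval}
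Q_i(K)=\frac1\pi\int_0^\pi B_i(\theta)T_K(\theta)\,d\theta .
\end{equation}
For the part $T_K(\theta)-T_K(0)=O(\theta^2)$, this is justified by dominated convergence. For the constant part, note that
\[
\int_\delta^\pi B_i(\theta)\,d\theta=\pi-\delta-\sum_{m\ge1}b^i_m\frac{\sin m\delta}{m}\longrightarrow\pi\qquad(\delta\to0),
\]
since the last series converges uniformly by Dirichlet's test.

By (\ref{eq:parseval}) all $Q_i(K)$ are nonnegative, so each is bounded by (\ref{eq:Q}). As $B_i$ is positive and continuous, $\int_{\delta/2}^\pi T_K$ is bounded in $K$ for each $\delta\in(0,1)$. Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. The sequence $\chi(k)=\delta\psi(\delta k)$ has a bounded Fourier series that equals $1$ on $[-\delta/2,\delta/2]$. Extend $v_i$ by zero to negative times. By Parseval's identity and Fatou's lemma, $v_i-\chi*v_i$ is square summable, so it tends to $0$. On the other hand, summation by parts gives
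\[
|\chi*v_i|\le\sup_k|x_i(k)|\sum_k|\chi(k+1)-\chi(k)|=O(\delta).
\]
Since $\delta$ is arbitrary, $v_i(k)\to0$.

\medskip\noindent\emph{Step 3: the graph stops changing.}
By Step 2 and dominated convergence, $r_i(k)-x_i(k)\to0$. Suppose that $G(k)\neq G(k+1)$ infinitely often. Along a subsequence of these times, $G(k)=H$ and $G(k+1)=H'$ are fixed, and both $x(k)$ and $x(k+1)$ tend to some $y$. By (\ref{eq:force}), $y$ is an $H$-equilibrium and an $H'$-equilibrium. A link that belongs to exactly one of $H,H'$ has $|y_i-y_j|=\epsilon_{ij}$, so $\epsilon_{ij}\in\mathcal{E}$. This is impossible in case (a). It is also impossible in case (b), where $\mathcal{E}\subset\{0\}$.

In case (c), subtract the two systems (\ref{eq:equil}), multiply by $v_i(k)$ and sum over $i$. With $\tau_{ij}=(y_i-y_j)(v_i(k)-v_j(k))$, we get
\[
\sum_{H\setminus H'}w_{ij}\tau_{ij}-\sum_{H'\setminus H}w_{ij}\tau_{ij}=0 .
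\]
For these links and large $k$ in the subsequence, $x_i-x_j$ has the sign of $y_i-y_j$ at times $k$ and $k+1$. Hence $\tau_{ij}=\epsilon_{ij}(\ell_{ij}(k+1)-\ell_{ij}(k))$. This is positive on $H\setminus H'$ and negative on $H'\setminus H$, a contradiction.

In all three cases $G(k)$ is eventually constant, and Theorem \ref{thm:fixed} completes the proof.
\end{proof}

\begin{rem}
By Proposition \ref{prop:mono}, Theorem \ref{thm:pos} applies whenever each agent weights recent opinions at least as heavily as older ones. The population may mix memoryless agents, finite windows, exponential forgetting and different fractional orders.
\end{rem}

\subsection{Persistent Oscillation}

The next theorem shows that a negative value of $B$ can always be turned into a lasting oscillation.

\begin{thm}[Sharpness]\label{thm:neg}
Let $(a_m)$ be a memory kernel with $B(\theta)<0$ for some $\theta$. Then there are a system (\ref{model}) with $d=2$ and $k_0=0$, in which all agents use this kernel, and an initial state such that
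\[
\inf_k|x_i(k+1)-x_i(k)|>0
\]
for some agent $i$. This remains true under all sufficiently small changes of the initial state and of the thresholds. In particular, the thresholds can be taken outside $\mathcal{E}$.
\end{thm}

It is enough to construct an approximate trajectory. Let $X(k)$, $k\ge0$, be any \emph{reference path}, with the media at their fixed positions, and compute active links and recalled opinions from $X$. The \emph{force} of an active link $\{i,j\}$ on $i$ at time $k$ is $w_{ij}(X_j(k)-X_i(k+1))$. The \emph{residual} $\rho_i(k)$ is the left side of (\ref{eq:force}) minus the right side, both evaluated on $X$. Let $\omega_i(k)$ be the total weight of the active links from $i$ to media.

\begin{lem}\label{lem:shadow}
Let $\gamma>0$. Suppose that, along $X$ and for all $k\ge k_0$, the length of each link differs from its threshold by at least $3\gamma$, and $|\rho_i(k)|\le\gamma\omega_i(k)$ for all $i$. If $|x_i(k)-X_i(k)|\le\gamma$ for all $i$ and all $k\le k_0$, then this holds for all $k$. The conclusion is unchanged if the thresholds are moved by less than $\gamma$.
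\end{lem}
\begin{proof}
If the bound holds up to time $k$, then $x$ and $X$ have the same active links at time $k$. With $D=1+\sum_{j\in N_i(k)}w_{ij}$, subtracting the two versions of (\ref{eq:force}) gives
\[
D\,|x_i(k+1)-X_i(k+1)|\le(D-\omega_i(k))\gamma+|\rho_i(k)|\le D\gamma .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:neg}:}
We use three kinds of agents. \emph{Oscillators} rotate at a frequency at which their memory produces energy. \emph{Clocks} pull the oscillators at the right moments and are kept running by this energy. \emph{Starters} make up for the missing past during a finite initial period. We identify $\mathbb{R}^2$ with $\mathbb{C}$.

\medskip\noindent\emph{Step 1: oscillators.}
By continuity we may assume that $0<\theta<\pi$ and that $z=e^{\mathrm{i}\theta}$ satisfies $z^q=1$ for some $q\ge3$. Congruences below are modulo $q$. Put $\omega=-B(\theta)>0$. For a $q$-periodic sequence $y$ on $\mathbb{Z}$, define
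\[
(\mathcal{L}y)(k)=(1+\omega)y(k+1)-\sum_{m\ge1}a_my(k+1-m).
\]
Consider an agent that has followed $c+y(k)$ for an infinite time and is permanently linked, with weight $\omega$, to a medium at $c$. Its residual vanishes exactly when its other links exert the total force $(\mathcal{L}y)(k)$.

Let $o(k)=z^k$. From $z-\sum_{m\ge1}a_mz^{1-m}=(z-1)\sum_{m\ge0}b_mz^{-m}$ we get
\[
\ip{(\mathcal{L}o)(0)}{o(1)-o(0)}=\big(B(\theta)+\omega/2\big)|z-1|^2<0 .
\]
So there are $A>0$, $\eta>0$ and a unit vector $\nu$ with
\begin{equation}\label{eq:osc}
(\mathcal{L}o)(k)=Az^k\nu,\qquad\ip{\nu}{o(1)-o(0)}=-2\eta .
\end{equation}

\medskip\noindent\emph{Step 2: clocks.}
Let $u(k)=Se^{\mathrm{i}\phi}e^{2\pi\mathrm{i}k/q}$ run around a regular polygon of large radius $S$. First orient the polygon so that the side $[u(0),u(1)]$ has outer normal $-\nu$. Then turn it by an angle $O(1/S)$ so that $\ip{\nu}{u(1)-u(0)}=-\eta$. For $k\not\equiv0,1$, the quantity $\ip{\nu}{u(k)-u(0)}$ tends to $+\infty$ with $S$. By (\ref{eq:osc}), we can fix $S$ such that $\ip{\nu}{u(k)-o(k)}\ge\ip{\nu}{u(0)-o(0)}+\eta$ for all $k\not\equiv0$.

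Let $T=1+\max_k|\ip{(\mathcal{L}u)(k)}{u(k+1)-u(k)}|$, and fix an integer $N\ge qT/(A\eta)$. Let $e$ be the $q$-periodic sequence with $e(k)=-kT$ for $1\le k\le q$. For a large weight $W$, put
\begin{gather*}
y(k)=u(k)\sqrt{1+e(k)/(WS^2)},\\
J(k)=(\mathcal{L}y)(k)+W\big(y(k)+y(k+1)\big)+NA\nu\,\mathbf{1}_{k\equiv0}.
\end{gather*}
We claim that $W$ can be fixed so that
\begin{align}
\ip{\nu}{y(k)-o(k)}&>\ip{\nu}{y(0)-o(0)} &&(k\not\equiv0),\label{eq:gate}\\
\ip{J(k)}{y(l)-y(k)}&<0 &&(l\not\equiv k).\label{eq:expose}
\end{align}
As $W\to\infty$ we have $y\to u$, which gives (\ref{eq:gate}). For $l\not\equiv k,k+1$ we have $\ip{u(k)+u(k+1)}{u(l)-u(k)}<0$, so the term containing $W$ gives (\ref{eq:expose}). For $l\equiv k+1$, that term equals
\[
W\big(|y(k+1)|^2-|y(k)|^2\big)=e(k+1)-e(k).
\]
Hence the left side of (\ref{eq:expose}) is at most $(T-1)-T+o(1)$ if $k\not\equiv0$, and at most $(T-1)+(q-1)T-NA\eta+o(1)$ if $k\equiv0$, where $o(1)$ here denotes an error tending to zero. Both bounds are negative for large $W$, and the claim follows. In particular $J(k)\ne0$. For $0\le j<q$, set $y_j(k)=z^jy(k-j)$ and $J_j(k)=z^jJ(k-j)$.

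\medskip\noindent\emph{Step 3: the network.}
Let $R$ be a large parameter; everything chosen so far is independent of it. Take $N$ oscillators with reference path $o(k)$. Take $q$ clocks, the $j$th with reference path $c_j+y_j(k)$, where $c_j=Rz^j\nu$. Install the following links.
\begin{enumerate}
\item Each oscillator is linked with weight $\omega$ to a medium at $0$. Clock $j$ is linked with weight $\omega$ to a medium at $(1+2W/\omega)c_j$. The thresholds are so large that these links are always active.
\item Clock $j$ is linked to each oscillator with weight $A/R$. At time $k$ this link has length $R+\ip{z^j\nu}{y_j(k)-o(k)}+O(1/R)$. By (\ref{eq:gate}), its threshold can be chosen so that it is active exactly when $k\equiv j$. It then exerts the force $Az^j\nu+O(1/R)$ on the oscillator and $-Az^j\nu+O(1/R)$ on the clock.
\item For $0\le l<q$, let $h_{jl}=J_j(l)/|J_j(l)|$. Clock $j$ is linked with weight $|J_j(l)|/R$ to a medium at $c_j+Rh_{jl}$. At time $k$ this link has length $R-\ip{h_{jl}}{y_j(k)}+O(1/R)$. By (\ref{eq:expose}), its threshold can be chosen so that it is active exactly when $k\equiv l$. It then exerts the force $J_j(l)+O(1/R)$.
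\end{enumerate}
Add a second copy of these agents, media and links, reflected by $x\mapsto-x$. Join each clock to its mirror image by an always active link of weight $W$. On clock $j$ this link exerts the force
\[
-2Wc_j-W\big(y_j(k)+y_j(k+1)\big),
\]
and the term $-2Wc_j$ is cancelled by the displacement of the medium in item 1.

By (\ref{eq:osc}) and the definition of $J$, all residuals would be $O(1/R)$ if the agents had an infinite periodic past. The gaps in (\ref{eq:gate}) and (\ref{eq:expose}) do not depend on $R$. So we can fix $\gamma\in(0,|z-1|/2)$ such that, for all large $R$, the thresholds can be kept at distance at least $3\gamma$ from the link lengths.

\medskip\noindent\emph{Step 4: starters.}
Consider any agent $i$ constructed so far, and write its reference path as $c+\tilde y(k)$, with $\tilde y$ periodic and independent of $R$. Its true residual is $\Delta(k)+O(1/R)$, where
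\[
\Delta(k)=\sum_{m>k+1}a_m\big(\tilde y(k+1-m)-\tilde y(k)\big).
\]
This sequence does not depend on $R$ and tends to $0$. Choose $K$ with $|\Delta(k)|\le\gamma\omega/2$ for $k\ge K$. Choose vectors $\Phi_l$ with $\Delta(k)=\sum_{l=k}^{K-1}\Phi_l$ for $0\le k<K$, and let $\lambda=2\max|\tilde y|+6\gamma$.

For each $l$ with $\Phi_l\ne0$, put $\xi_s=c+(R+s\lambda)\Phi_l/|\Phi_l|$, and add a starter with reference path $\xi_{\min(k,l+1)}$. Link it to $i$ with weight $|\Phi_l|/R$ and threshold $R+(l+\frac12)\lambda$. This link is active exactly for $k\le l$, and then exerts the force $\Phi_l+O(1/R)$ on $i$. After all starters are added, the residual of $i$ is at most $\gamma\omega/2+O(1/R)$ at all times, while $\omega_i(k)\ge\omega$.

To move the starter, link it to media at $\xi_1,\dots,\xi_{l+1}$, with weights $R,\dots,R^{l+1}$ and thresholds $3\lambda/2$. At each time, the heaviest active medium lies at the next reference position of the starter, so it exerts no force. If its weight is $R^s$, all remaining terms of the residual are $O(R^{s-1})$. The ratio of the residual to the active media weight is therefore $O(1/R)$. All new links keep the distance $3\gamma$ from their thresholds.

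For large $R$, Lemma \ref{lem:shadow} applies. Each oscillator of the first copy stays within $\gamma$ of $z^k$, so all its steps have length at least $|z-1|-2\gamma>0$. The lemma also gives the stated robustness.\hfill$\Box$

\section{Examples}

The two examples below have scalar opinions, unit weights and a common threshold, and both can be checked by hand. The first shows why the proof of Theorem \ref{thm:line} cannot use the order of opinions.

\begin{example}\label{ex:order}
Take three agents without media, $\epsilon=1$ and $x(0)=(0,\,0.1,\,0.8)$. Then $x_i(1)=0.3$ and $x_i(2)=0.3+a^i_2(x_i(0)-0.3)/3$. Give agents $1$ and $2$ the fractional orders $0.9$ and $0.5$, so that $a^1_2=0.045$ and $a^2_2=0.125$. Then $x_1(0)<x_2(0)$, but $x_1(2)=0.2955>7/24=x_2(2)$.
\end{example}

The networks in Theorem \ref{thm:neg} are large because they must exploit an arbitrarily small negative value of $B$. For some kernels, one agent and two media are enough.

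\begin{example}\label{ex:cycle}
Take one agent, media at $\pm47$, and $\epsilon=55$. Let $a_1=1/200$ and $a_8=199/200$. By (\ref{eq:B}), $B(\pi/5)=a_1-a_8\sqrt5/2<0$. Let $X$ be the sequence of period $10$ with values
\[
9,\ 33,\ 27,\ 19,\ 7,\ -9,\ -33,\ -27,\ -19,\ -7 .
\]
At $\pm7$ the agent sees both media, and elsewhere it sees only the nearer one. If the recalled opinion were exactly $X(k-7)=X(k+3)$, then $X$ would solve (\ref{model}), because
\[
33=\frac{19+47}2,\quad27=\frac{7+47}2,\quad19=\frac{-9+47}2,\quad7=\frac{-33+47}2,\quad-9=\frac{-27+47-47}3,
\]
and the other five steps follow by symmetry. For $k\ge7$ the true residual is therefore at most $66a_1<1/3$. Every link length differs from $55$ by at least $1$. By Lemma \ref{lem:shadow} with $k_0=7$ and $\gamma=1/3$, the trajectory with initial segment $X(0),\dots,X(7)$ stays within $1/3$ of $X$ forever. The agent keeps switching between the two media. By Theorem \ref{thm:line}, any number of agents with this same kernel converge when there are no media.
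\end{example}

\section{Conclusion}

With the normalization of \cite{JSRY}, convergence of the scalar HK model does not depend on the fractional form of the memory. It holds for all individual kernels that give positive weight to the current opinion. On symmetric networks with media, memory alone can sustain an oscillation, and the sign of the frequency function separates the kernels that can do so from those that cannot. Memory that fades with age always lies on the convergent side.

Four questions remain open. The first is the borderline case in which $B$ is nonnegative and has a zero. The second is convergence at the finitely many exceptional thresholds when media are present and $d\ge2$; there we have shown only that the increments vanish. The third is whether the frequency criterion is also sharp for $d=1$, or for unit weights and a common threshold. The last is whether Theorem \ref{thm:line} extends to higher dimensions for kernels that violate the criterion.

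\end{document}
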